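\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Qb}{\mathrm{Q}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{The Rate of Local Asymptotic Normality for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

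\begin{abstract}
\noindent
Van den Akker, Werker and Zhou (2025a) proved that multi-armed bandits with fixed gaps are Locally Asymptotically Normal (LAN), and found in simulations that the limit is approached slowly. We determine how slowly. For arbitrary sampling schemes and arms that are differentiable in quadratic mean, we give a finite-sample bound on the Le Cam distance to the Gaussian limit. For UCB1 and Gaussian Thompson sampling in smooth models, the distance has exact order $(\log T)^{-1/2}$ if the optimal arm has a sufficiently light lower tail. For Logistic outcomes the exact order is $\exp(-c\sqrt{\log\log T})$, with an explicit $c$, which is slower than every power of $\log T$. Starting with $\lceil\sqrt{\log T}\rceil$ pulls of each arm restores the order $(\log T)^{-1/2}$.
\end{abstract}

\section{Introduction}

An agent faces $K>1$ arms during $T$ rounds. In round $t$ she uses the past data to pick an arm $A_t$, and sees only the outcome $Y_t$ of that arm. The outcomes of arm $k$ are real-valued and i.i.d.\ with density $f_k(\cdot\,|\,\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb{R}^p$. We write $D_{k,t}$ for the number of pulls of arm $k$ in the first $t$ rounds, and $D_k=D_{k,T}$.

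Van den Akker, Werker and Zhou (2025a, Proposition~2), henceforth AWZ, show that this model is LAN. They assume differentiability in quadratic mean, a unique optimal arm, and almost sure convergence of $D_k/\log T$ or $D_k/T$ to positive constants. Their result carries no error bound, and their simulations with Logistic outcomes show a poor normal approximation.

We strengthen their result to a quantitative one. Let $d_T$ be the Le Cam distance between the localized bandit experiment and its Gaussian limit, on a bounded set of local parameters. It bounds the error of the limit in all decision problems with loss in $[0,1]$ at once. Proposition~\ref{prop:main} bounds $d_T$ for every sampling scheme, assuming only differentiability in quadratic mean. The bound is \emph{linear} in the relative fluctuation of the pull counts, and it implies the LAN result of AWZ.

For UCB1 and Gaussian Thompson sampling we also prove lower bounds. Put $\kappa=0$ for UCB1 and $\kappa=1$ for Thompson sampling. In smooth models with fixed gaps, Proposition~\ref{prop:rates} gives the following orders.

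\begin{center}
\begin{tabular}{ll}
\toprule
Lower tail of the optimal arm & Order of $d_T$\\
\midrule
sub-Gaussian with variance proxy at most $2$ & $(\log T)^{-1/2}$\\
Gaussian with variance $\sigma^2>2$ & $(\log T)^{-1/\sigma^2+o(1)}$\\
of order $e^{-\lambda x}$ & $\exp\big(-\lambda\sqrt{2(1+\kappa)\log\log T}\big)$\\
of order $x^{-\alpha}$, $\alpha>4$ & $(\log\log T)^{-\alpha/2}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The Logistic model of AWZ falls in the third row. Its rate is set by the chance that the \emph{optimal} arm starts badly, and is much slower than the logarithmic sample sizes of the other arms would suggest.

LAN for adaptive designs has also been obtained, without rates, by Christensen et al.\ (2023) and Shen et al.\ (2026). Van den Akker et al.\ (2025b) treat gaps of order $T^{-1/2}$. Han et al.\ (2024), Halder et al.\ (2026) and Wang et al.\ (2026) give quantitative normal approximations for sample means; the last paper finds a standardized bias of order $(\log T)^{-1/2}$ under UCB1. These approximations concern the law of one statistic and do not bound the distance between experiments. We know of no earlier rate for that distance under UCB1 or Thompson sampling.

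Several of our ingredients have antecedents. For i.i.d.\ data, Mammen (1987) studies rates of Gaussian approximation in Le Cam distance, and Mammen (1986) shows that $r$ observations added to $n$ change an experiment by order $r/n$. Lemma~\ref{lem:convex} is an adaptive counterpart of the latter result. Approximation by an exponential family of truncated scores is a device of Le Cam (see Le Cam and Yang, 2000). Limit theorems for the pull counts are due to Fan and Glynn (2022), Chen and Lu (2025) and Han (2026); we need a version with explicit error probabilities. Finally, early underestimation of the optimal arm is known to govern the tail of the regret (Audibert et al., 2009; Fan and Glynn, 2021).

Section~\ref{sec:ass} states the assumptions. Section~\ref{sec:lan} proves the general bound. Section~\ref{sec:rates} derives the exact rates and returns to the Logistic model.

\section{Assumptions}\label{sec:ass}

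Fix $\theta\in\Theta$. Let $X_{k,i}$ be the outcome of the $i$-th pull of arm $k$. These variables are defined for all $i\ge1$ and are independent, and $X_k$ denotes a generic outcome of arm $k$. For functions of $X_k$, $\|\cdot\|$ is the $L^2$ norm at $\theta$. Section~\ref{sec:lan} uses only part (a) of each assumption below.

\begin{assumption}\label{ass:arms}
The arm distributions satisfy the following.
\begin{itemize}
\item[(a)] The densities, taken with respect to a $\sigma$-finite measure, are positive and
\[
\sqrt{f_k(\cdot\,|\,\theta+v)/f_k(\cdot\,|\,\theta)}=1+\tfrac12\big(v'\dot\ell_k+r_k(\cdot\,|\,v)\big),\qquad \|r_k(\cdot\,|\,v)\|=o(|v|).
\]
The information $J_k=\E[\dot\ell_k(X_k)\dot\ell_k(X_k)']$ is finite and nonzero, but may be singular.

\item[(b)] We have $\|r_k(\cdot\,|\,v)\|=O(|v|^2)$, and $X_k$ and $\dot\ell_k(X_k)$ have finite fourth moments. With $\mu_k=\E X_k$, the gaps $\delta_k=\mu_1-\mu_k$ are positive for $k\ne1$.

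\item[(c)] For some $k\neq1$ and some $v$ with $v'J_kv>0$, the maps $s\mapsto\log f_k(x\,|\,\theta+sv)$ are three times differentiable on a common neighborhood of $0$. Their third derivatives are bounded there by an integrable function of $x$. Their second derivative at $0$, denoted by $-q(x)$, is square integrable, and $q(X_k)+2(v'J_kv)X_k/\delta_k$ is not almost surely constant.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:models}
Given a unique optimal arm, all three parts hold in the Gaussian, Logistic and Student location models, the last with more than four degrees of freedom. In these models the root of the density has a square integrable second derivative, and the log-density has bounded second and third derivatives. If the last condition in (c) failed, the log-density would be a polynomial of degree three on $\mathbb{R}$, which is impossible. The assumption also holds for natural exponential families in their canonical parameter, where $q$ is constant. Part (c) is invariant under rescaling of $v$.
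\end{remark}

Write $\hat\mu_k(j)=(j+\kappa)^{-1}\sum_{i\le j}X_{k,i}$ whenever $j+\kappa\geq 1$.

\begin{assumption}\label{ass:scheme}
The sampling scheme satisfies the following.
\begin{itemize}
\item[(a)] $A_t$ is a measurable function of $(A_s,Y_s)_{s<t}$ and of a random element $U$ that is independent of all $X_{k,i}$. This function and the law of $U$ may depend on $T$, but not on the unknown parameter.

\item[(b)] $A_t$ maximizes over $k$, with ties broken by a fixed rule, the index
\[
I_{k,t}=\hat\mu_k(D_{k,t-1})+\frac{\zeta_{k,t}}{\sqrt{D_{k,t-1}+\kappa}}.
\]
For UCB1, $\kappa=0$, $\zeta_{k,t}=\sqrt{2\log t}$, and an arm not yet pulled has infinite index. For Thompson sampling, $\kappa=1$ and $U=(\zeta_{k,t})$ consists of independent $\cN(0,1)$ variables.
\end{itemize}
\end{assumption}

\begin{remark}
Part (b) describes exactly the two algorithms that AWZ simulate: UCB1 of Auer et al.\ (2002), and Thompson sampling with a $\cN(0,1)$ prior and a Gaussian working likelihood of unit variance. The outcomes themselves need not be Gaussian.
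\end{remark}

\section{Local Asymptotic Normality with a rate}\label{sec:lan}

Section~\ref{sec:exp} expands the likelihood ratios with an error bound in $L^1$. Section~\ref{sec:dist} turns the expansion into a bound on the Le Cam distance. Assumptions~\ref{ass:arms}(a) and~\ref{ass:scheme}(a) are in force throughout.

\subsection{Quadratic expansion of likelihood ratios}\label{sec:exp}

We localize each arm at its own rate. Fix $R>0$ and put
\[
\cU=\{u=(u_1,\dots,u_K)\in\mathbb{R}^{Kp}:|u|\le R\}.
\]
Let $n_1,\dots,n_K\geq1$ be real numbers, the nominal sample sizes, such that $\theta+u_k/\sqrt{n_k}\in\Theta$ for $u\in\cU$. Under $\Pb_u$, arm $k$ has density $f_k(\cdot\,|\,\theta+u_k/\sqrt{n_k})$. Let $\cE_T$ be the experiment of observing $(A_t,Y_t)_{t\le T}$ under $\Pb_u$, $u\in\cU$. Its likelihood ratios are
\[
\LR_u=\prod_{k=1}^K\prod_{i\le D_k}\frac{f_k(X_{k,i}\,|\,\theta+u_k/\sqrt{n_k})}{f_k(X_{k,i}\,|\,\theta)}.
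\]
The Gaussian shift experiment $\cG$ consists of the laws $\cN(Ju,J)$, $u\in\cU$, where $J=\operatorname{diag}(J_1,\dots,J_K)$. Expectations and stochastic orders refer to $\Pb_0$.

Choose real functions $\gamma_k$ such that $\gamma_k(X_k)$ is centered and square integrable. One may take $\gamma_k=0$; Section~\ref{sec:rates} uses $\gamma_k(x)=x-\mu_k$. Put $g_k=(\dot\ell_k',\gamma_k)'$ and, for a vector $m$ of nonnegative integers,
\[
W_m=\Big(n_k^{-1/2}\sum_{i\le m_k}g_k(X_{k,i})\Big)_{k\le K}.
\]
With $D=(D_1,\dots,D_K)$, the score coordinates of $W_D$ form the central sequence $\Delta_T$. Let $\Sigma$ be block diagonal with blocks $\operatorname{Cov}g_k(X_k)$. We append a zero to each $u_k$ when needed, so that $u'W_D=u'\Delta_T$, and we write $e_u(x)=\exp(u'x-\frac12u'Ju)$.

The smoothness of the model enters through
\[
\beta=\max_k\Big\{n_k^{-1/2}+\sqrt{n_k}\sup_{|v|\le R}\big\|r_k(\cdot\,|\,v/\sqrt{n_k})\big\|+\big\||g_k|\min(1,|g_k|/\sqrt{n_k})\big\|\Big\}.
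\]
By Assumption~\ref{ass:arms}(a) and dominated convergence, $\beta\to0$ as $\min_kn_k\to\infty$. The sampling scheme enters through the event
\[
\cA_\eps=\Big\{\max_k|D_k/n_k-1|\le\min\big(\eps(1+|W_D|),\sqrt\eps\big)\Big\}.
\]
The factor $1+|W_D|$ allows larger deviations of the counts when the outcomes are unusual. It is what yields exact orders in Section~\ref{sec:rates}.

In this section, constants depend only on $K,p,R,\Sigma$ and on any subscript they carry. Until Proposition~\ref{prop:main} we assume $\beta\le\eps\le\eps_0$, where $\eps_0\le1/4$ is a small enough constant.

Let $\xi_k$ be $g_k1\{|g_k|\le\sqrt{n_k}\}$ minus its mean. Define $V_m$ like $W_m$, with $\xi_k$ in place of $g_k$, and put $V^*=\max_{m\le2n}|V_m|$; inequalities between vectors are coordinatewise. Under $\Qb_u$, arm $k$ has density
\[
f_k(\cdot\,|\,\theta)\exp\big(u_k'\xi_k/\sqrt{n_k}-\psi_k(u_k)\big),
\]
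where $\psi_k\ge0$ normalizes. Let $\cH=\sigma(U,X_{k,i}:k\le K,\ i\le2n_k)$. Every observable event contained in $\{D\le2n\}$, and in particular $\cA_\eps$, belongs to $\cH$. Finally, put $\cM_w=\{m:\max_k|m_k/n_k-1|\le w\}$ and
\[
\cO=\Big\{\max_{m\le2n}|W_m-V_m|\le\eps,\quad\max_{m,\tilde m\in\cM_{\sqrt\eps}}|V_m-V_{\tilde m}|\le1\Big\}.
\]

\begin{proposition}\label{prop:exp}
For all $u\in\cU$, $a>0$ and $E\in\cH$,
\begin{itemize}
\item[(a)] $\E e^{aV^*}\le C_a$ and $\Pb_0(\cO^c)\le C\eps^2$;
\item[(b)] $|\Pb_u(E)-\Qb_u(E)|\le C\beta$ and $\Pb_u(E)\le C\big(\beta+\Pb_0(E)^{4/5}\big)$;
\item[(c)] $\E\big[|\LR_u-e_u(V_D)|;\cA_\eps\big]\le C\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
We drop $k$ in statements about one arm. The definition of $\beta$ gives
\begin{gather*}
\Pb_0(|g|>\sqrt n)\le\beta^2/n,\qquad \big|\E g1\{|g|\le\sqrt n\}\big|\le\beta^2/\sqrt n,\\
\|\xi-g\|\le\beta,\qquad|\xi|\le2\sqrt n,\qquad\E|\xi|^4\le16n\beta^2.
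\end{gather*}

(a) The vector $\xi/\sqrt n$ is bounded and centered, so $\E e^{\lambda'\xi/\sqrt n}\le1+C_a/n$ for $|\lambda|\le a$. Doob's $L^2$ inequality, applied to the exponentials of the coordinates and of their negatives, and H\"older's inequality give the first claim.

With probability at least $1-2K\beta^2$, no outcome with $i\le2n_k$ is truncated. In that case $|W_m-V_m|\le2\sqrt K\beta^2\le\eps$ for $m\le2n$. Further, the inequalities of Doob and Rosenthal give
\[
\E\max_{m,\tilde m\in\cM_{\sqrt\eps}}|V_m-V_{\tilde m}|^8\le C\max_k\big(\eps^2+n_k^{-3}\E|\xi_k|^8\big)\le C(\eps^2+\beta^2).
\]
Markov's inequality proves the second claim.

(b) We have $\E|\xi|^3\le C\sqrt n\beta$ and $\operatorname{Cov}\xi=\operatorname{Cov}g+O(\beta)$. Taylor expansion therefore gives, uniformly in $|v|\le R$,
\begin{equation}\label{eq:psi}
n\psi_k(v)=\tfrac12v'J_kv+O(\beta),\qquad
\exp\Big(\frac{v'\xi}{2\sqrt n}-\frac{\psi_k(v)}2\Big)=1+\frac{v'\xi}{2\sqrt n}+O\Big(\frac{1+|\xi|^2}n\Big).
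\end{equation}
Comparing with Assumption~\ref{ass:arms}(a), the laws of one outcome under $\Pb_u$ and $\Qb_u$ are within Hellinger distance $C\beta/\sqrt n$. Squared Hellinger distances are subadditive over products, which gives the first claim. The density of $\Qb_u$ with respect to $\Pb_0$ on $\cH$ is at most $e^{RV^*}$. The second claim now follows from (a) and H\"older's inequality.

(c) The likelihood ratio of the data under $\Qb_u$ is $\widetilde{\LR}_u=\exp(u'V_D-\sum_kD_k\psi_k(u_k))$. By (b), $\E[|\LR_u-\widetilde{\LR}_u|;\cA_\eps]\le C\beta$. By \eqref{eq:psi}, on $\cA_\eps$,
\[
|\widetilde{\LR}_u-e_u(V_D)|\le Ce^{RV^*}\Big(\beta+\max_k|D_k/n_k-1|\Big)\le Ce^{RV^*}\big(\eps(3+V^*)+1_{\cO^c}\big).
\]
Take expectations, and use (a) and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Distance to the Gaussian limit}\label{sec:dist}

Let $d_T$ be the Le Cam distance between $\cE_T$ and $\cG$, with total variation normalized to lie in $[0,1]$. We use the randomization criterion (Le Cam and Yang, 2000, Chapter~2; Torgersen, 1991, Chapter~6) in the form
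\begin{equation}\label{eq:lecam}
d_T=\sup|\cB(\cE_T)-\cB(\cG)|.
\end{equation}
Here $\cB$ is the optimal Bayes expected gain. The supremum is over finitely supported priors, finite action sets, and gain functions with values in $[0,1]$.

Replacing $V_D$ by a sum of fixed length would cost $\sqrt\eps$. We avoid this loss by using that Bayes gains are convex functions of the central sequence. Let $G\sim\cN(0,\Sigma)$.

\begin{lemma}\label{lem:convex}
For each $w\in[\eps,\sqrt\eps]$ there is a random vector $D^w\in\cM_w$, equal to $D$ whenever $D\in\cM_w$, with the following properties. First,
\[
\E\exp\Big(u'V_{D^w}-\sum_kD_k^w\psi_k(u_k)\Big)=1,\qquad u\in\cU.
\]
Second, every convex function $\chi$ with $0\le\chi(x)\le e^{a|x|}$ satisfies
\[
|\E\chi(V_{D^w})-\E\chi(G)|\le C_aw.
\]
\end{lemma}

\begin{proof}
Let $m^-$ and $m^+$ be the smallest and largest elements of $\cM_w$. Reveal $U$ and the first $m_k^-$ outcomes of every arm $k$. Run the sampling scheme from round one, revealing a further outcome only when the scheme asks for it. Halt after round $T$, or as soon as the scheme asks for some $X_{k,m_k^++1}$, which is not revealed. Let $D^w$ count the outcomes revealed so far. Clearly $D^w=D$ if $D\in\cM_w$. Now reveal the remaining outcomes up to $m^+$ in a fixed order.

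At each step, the arm of the next outcome is determined by what has been revealed. Conditionally, that outcome has the law of its arm. Hence $V_m$ and $\exp(u'V_m-\sum_km_k\psi_k(u_k))$ are martingales along this path from $m^-$ to $m^+$, and $D^w$ is reached at a bounded stopping time. This proves the first property and, by Jensen's inequality,
\[
\E\chi(V_{m^-})\le\E\chi(V_{D^w})\le\E\chi(V_{m^+}).
\]
It remains to treat a deterministic $m\in\cM_w$.

By Bonis (2020, Theorem~1), the normalized sum of $j$ independent copies of a centered vector $\eta\in\mathbb{R}^d$ with identity covariance is within $14d^{1/4}(\E|\eta|^4/j)^{1/2}$ of $\cN(0,I_d)$ in the quadratic Wasserstein distance. Apply this to $\xi_k$, standardized within the range of $\operatorname{Cov}g_k$. That subspace contains $\xi_k$, and $\operatorname{Cov}\xi_k$ is uniformly nondegenerate on it if $\eps_0$ is small. Thus $V_m$ is within $C\beta$ of the centered Gaussian law with the same covariance. This covariance is $\Sigma+O(w)$ and has the same range as $\Sigma$. So $V_m$ and $G$ admit a coupling with $\E|V_m-G|^2\le Cw^2$.

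The subgradients of $\chi$ at $x$ have norm at most $e^{a(|x|+1)}$, whence
\[
|\chi(x)-\chi(y)|\le e^a|x-y|\big(e^{a|x|}+e^{a|y|}\big).
\]
The Cauchy--Schwarz inequality and Proposition~\ref{prop:exp}(a) finish the proof.
\end{proof}

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:arms}(a) and~\ref{ass:scheme}(a) hold. There is a constant $C$, depending only on $K,p,R$ and $\Sigma$, such that for all $T$, all nominal sample sizes and all $\eps\in(0,1]$,
\begin{equation}\label{eq:main}
d_T\le C\Big(\beta+\eps+\sup_{u\in\cU}\Pb_u(\cA_\eps^c)\Big).
\end{equation}
In particular, suppose that $n_k\to\infty$ and $D_k/n_k\to1$ in $\Pb_0$-probability for every $k$. Then $d_T\to0$ and, for every sequence $u=u_T\in\cU$,
\begin{equation}\label{eq:lan}
\log\LR_u=u'\Delta_T-\tfrac12u'Ju+o_P(1),\qquad\Delta_T\stackrel{d}{\to}\cN(0,J).
\end{equation}
\end{proposition}

\begin{proof}
Since $\cA_\eps$ increases with $\eps$ and $d_T\le1$, we may assume $\beta\le\eps\le\eps_0$. Write $\cA=\cA_\eps$ and $\bar p=\sup_u\Pb_u(\cA^c)$. Fix a prior $\pi$ and a gain function $\varphi$ as in \eqref{eq:lecam}, and put
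\[
F(x)=\max_a\sum_u\pi(u)\varphi(a,u)e_u(x).
\]
This function is convex, $0\le F(x)\le\sum_u\pi(u)e_u(x)\le e^{R|x|}$, and $\cB(\cG)=\E F(G)$. Likewise $\cB(\cE_T)=\E\max_a\sum_u\pi(u)\varphi(a,u)\LR_u$. Proposition~\ref{prop:exp}(a) and (c) give
\begin{equation}\label{eq:step1}
\big|\cB(\cE_T)-\E[F(V_D);\cA\cap\cO]\big|\le C\eps+\bar p.
\end{equation}

\emph{Splitting $F$ into shells.} For integers $j\ge0$, define the convex functions
\[
F_j^+(x)=\big(F(x)+e^{Rj}(|x|-j)\big)_+,\qquad F_j^-(x)=e^{Rj}(|x|-j)_+.
\]
Both vanish for $|x|\le j-1$. Hence both are at most $Ce^{-j}e^{(R+2)|x|}$ everywhere. Their difference $F_j=F_j^+-F_j^-$ lies between $0$ and $F$, and equals $F$ for $|x|\ge j$. So $\phi_j=F_j-F_{j+1}$ satisfies
\[
0\le\phi_j\le F,\qquad\sum_{j\ge0}\phi_j=F,\qquad\phi_j(x)=0\ \text{ if }\ \big||x|-j\big|\ge1.
\]
Put $w_j=\min((j+4)\eps,\sqrt\eps)$ and $\Psi=\sum_j\phi_j(V_{D^{w_j}})$. Lemma~\ref{lem:convex}, applied to the four convex functions that make up $\phi_j$, gives
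\begin{equation}\label{eq:step2}
|\E\Psi-\E F(G)|\le C\sum_je^{-j}w_j\le C\eps.
\end{equation}

\emph{On $\cA\cap\cO$ we have $\Psi=F(V_D)$.} Fix $j$. If $|V_D|\le j+2$, then $|W_D|\le j+3$, so $D\in\cM_{w_j}$ and $D^{w_j}=D$. If $|V_D|>j+2$, then $|V_{D^{w_j}}|>j+1$, and $\phi_j$ vanishes at both points. In either case $\phi_j(V_{D^{w_j}})=\phi_j(V_D)$.

\emph{The remaining event.} As $\Psi\le(V^*+2)e^{RV^*}$, Proposition~\ref{prop:exp}(a) gives $\E[\Psi;\cO^c]\le C\eps$. Let $D^\circ=D^{\sqrt\eps}$. On $\cO$, every $V_{D^{w_j}}$ is within distance one of $V_{D^\circ}$. So at most four terms of $\Psi$ are nonzero there, and by \eqref{eq:psi},
\[
\Psi\le C\sum_u\pi(u)\exp\Big(u'V_{D^\circ}-\sum_kD^\circ_k\psi_k(u_k)\Big)\qquad\text{on }\cO.
\]
Each exponential has mean one and equals $\widetilde{\LR}_u$ on $\cA$. Its integral over $\cA^c$ is therefore $1-\Qb_u(\cA)\le\bar p+C\beta$. Thus $\E[\Psi;(\cA\cap\cO)^c]\le C(\eps+\bar p)$. Together with \eqref{eq:lecam}, \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:main}.

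For the last assertions, let $\eps\ge\beta$ tend to zero so slowly that $\Pb_0(\max_k|D_k/n_k-1|>\eps)\to0$. Then $\Pb_0(\cA^c)\to0$. Proposition~\ref{prop:exp}(b) gives $\bar p\to0$, so $d_T\to0$. Parts (a) and (c) of that proposition give the expansion in \eqref{eq:lan}. Finally, $W_D-W_{\lfloor n\rfloor}=o_P(1)$ by Kolmogorov's maximal inequality, and the central limit theorem applies to $W_{\lfloor n\rfloor}$.
\end{proof}

\begin{remark}\label{rem:awz}
On bounded sets of their local parameter $h$, the experiment of AWZ is a subexperiment of $\cE_T$. If $D_k/T\to C_k$, take $n_k=C_kT$ and $u_k=\sqrt{C_k}\,h$. If arm 1 is optimal and $D_k/\log T\to C_k$ for $k\neq1$, take $n_1=T$ and $n_k=C_k\log T$. Let $\Pi$ project on the coordinates on which the law of arm 1 does not depend near $\theta$. Their localization is then
\[
u_1=(I-\Pi)h,\qquad u_k=\sqrt{C_k}\Big(\Pi h+\sqrt{T^{-1}\log T}\,(I-\Pi)h\Big),\quad k\ne1.
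\]
So \eqref{eq:lan} gives their LAN property, with information $J_1+\sum_{k\ne1}C_k\Pi J_k\Pi$. This is the matrix their proof produces; their displayed formula omits the $C_k$ and has a different indicator.

Our upper bounds pass to their experiment, up to a term $O(\sqrt{T^{-1}\log T})$. If each arm has its own parameters, as in location models, the two localizations agree up to scaling, and the lower bounds below apply as well. Proposition~\ref{prop:main} itself needs neither a unique optimal arm nor any relation between the $n_k$.
\end{remark}

\section{Exact rates for UCB1 and Thompson sampling}\label{sec:rates}

From now on, Assumptions~\ref{ass:arms}(a)--(b) and~\ref{ass:scheme} hold and $T$ is large. Constants are positive and may depend on the model, $\theta$ and $R$. Put
\[
L=\log T,\qquad b=\sqrt{2\log L},\qquad\delta=\min_{k\ne1}\delta_k,\qquad n_1=T,\qquad n_k=2L/\delta_k^2\quad(k\ne1).
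\]
We take $\gamma_k(x)=x-\mu_k$, so that $\beta=O(L^{-1/2})$. A bad start of the optimal arm is the event
\[
\cS=\Big\{\hat\mu_1(j)+\frac b{\sqrt{j+\kappa}}<\mu_1-\frac\delta4\ \text{ for some }1\le j\le\sqrt L\Big\},\qquad\rho_T=\Pb_0(\cS).
\]
By the strong law of large numbers, $\sup_{j\ge1}\sqrt{j+\kappa}\,(\mu_1-\delta/4-\hat\mu_1(j))$ is almost surely finite. Hence $\rho_T\to0$.

\subsection{Pull counts}

Let $S_k(j)=\sum_{i\le j}(X_{k,i}-\mu_k)$. For $k\ne1$, put
\[
z_k=\frac{S_k(\lfloor n_k\rfloor)}{\sqrt{\lfloor n_k\rfloor}},\qquad
\omega_k=\max\Big\{\Big|\frac{S_k(j)}{\sqrt j}-z_k\Big|:\ |j/n_k-1|\le3L^{-1/3}\Big\}.
\]

\begin{lemma}\label{lem:counts}
There is an event $\cT$ with $\Pb_0(\cT^c)=O(L^{-2/3}\log L)$ such that, on $\cT\setminus\cS$ and for all $k\ne1$,
\begin{equation}\label{eq:counts}
|D_k/n_k-1|\le3L^{-1/3},\qquad\omega_k\le1,\qquad\big|\delta_k\sqrt{D_k}-\sqrt{2L}-z_k\big|\le\omega_k+CL^{-1/4}.
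\end{equation}
Moreover,
\begin{equation}\label{eq:linear}
D_k=n_k+2S_k(\lfloor n_k\rfloor)/\delta_k+o_P(\sqrt L).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
j_0=\lceil(\log L)^3\rceil,\quad t_0=\lfloor L/\log L\rfloor,\quad t_1=\lfloor L^4\rfloor,\quad\eta=L^{-1/4},\quad\tau=\mu_1-\delta/2.
\]
Call round $t$ \emph{quiet} if $I_{k,t}<\tau$ for all $k\ne1$. Counting such rounds is in the spirit of Agrawal and Goyal (2012). Let $\cT$ be the event that the following hold.
\begin{itemize}
\item[(T1)] $|\hat\mu_k(j)-\mu_k|\le\delta/4$ for all $k$ and $j\ge\sqrt L$, and $|\hat\mu_1(j)-\mu_1|\le1/(2L)$ for $j\ge t_1/2$.
\item[(T2)] For $k\ne1$, $\omega_k\le1$ and $|S_k(j)|\le L^{1/6}\sqrt j$ for all $j\le L^2$.
\item[(T3)] For every $k$, $|\zeta_{k,t}|\le\log L$ for $t\le t_1$, $|\zeta_{k,t}|\le\sqrt{2L}+\eta$ for $t\le T$, and $\zeta_{k,t}\ge\sqrt{2L}-\eta$ in at least $L^2$ rounds $t\in(T/2,T]$.
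\item[(T4)] If at least $t_0/2$ of the first $t_0$ rounds are quiet, then $\zeta_{1,t}\ge b-\delta/4$ in at least $j_0$ of those quiet rounds.
\end{itemize}

\emph{The probability of $\cT$.} We have $\E\max_{i\le j}S_k(i)^4\le Cj^2$. Summing over dyadic blocks shows that (T1) fails with probability $O(1/L)$, and the second part of (T2) with probability $O(L^{-2/3}\log L)$. The same moment bound, applied to increments, gives $\E\omega_k^4=O(L^{-2/3})$.

For UCB1, (T3) and (T4) hold surely. For (T4), note that $\zeta_{1,t}\ge b-\delta/4$ whenever $t\ge t_0/4$.

For Thompson sampling, the first two parts of (T3) fail with probability at most $2Kt_1e^{-(\log L)^2/2}+2Ke^{-\eta\sqrt{2L}}$. The count in the third part is binomial with mean at least $cL^{-1/2}e^{\eta\sqrt{2L}}$. Whether round $t$ is quiet is determined by the past and by the $\zeta_{k,t}$ with $k\ne1$. So the values of $\zeta_{1,t}$ in successive quiet rounds, continued by independent copies if necessary, are i.i.d.\ standard normal. Among the first $\lceil t_0/2\rceil$ of them, the number exceeding $b-\delta/4$ is binomial with mean at least $ce^{b\delta/4}/(b\log L)\ge2j_0$. By the Chernoff bound, (T3) and (T4) fail with probability $O(1/L)$.

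We now work on $\cT\setminus\cS$.

\emph{Rounds up to $t_1$.} By (T1) and (T3), a suboptimal arm with at least $\sqrt L$ pulls has index below $\tau$ in these rounds, and arm 1 with at least $\sqrt L$ pulls has index above $\tau$.

Suppose that $D_{1,t_0}<j_0$. In a round that is not quiet, the agent pulls either arm 1 or an arm with fewer than $\sqrt L$ pulls. So at most $j_0+K(\sqrt L+1)\le t_0/2$ of the first $t_0$ rounds are not quiet. By (T4), $j_0$ quiet rounds have $\zeta_{1,t}\ge b-\delta/4$. In each of them $I_{1,t}\ge\tau$: this follows from the definition of $\cS$ if arm 1 has been pulled, and is immediate otherwise. Arm 1 is pulled in all these rounds, a contradiction.

Hence $D_{1,t_0}\ge j_0$. Since $(b+\log L)/\sqrt{j_0}\to0$ and $\cS$ does not occur, $I_{1,t}\ge\tau$ for $t_0<t\le t_1$. It follows that $D_{k,t_1}\le t_0$ for $k\ne1$, and so $D_{1,t_1}\ge t_1/2$. By (T1) and (T3),
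\begin{equation}\label{eq:index1}
|I_{1,t}-\mu_1|\le1/L\qquad\text{for }t_1<t\le T.
\end{equation}

\emph{Rounds after $t_1$.} Fix $k\ne1$ and put $y(j)=\sqrt{j+\kappa}\,(\mu_1-\hat\mu_k(j))$. If $D_{k,t-1}=j$, then
\[
I_{k,t}-\mu_1=\frac{\zeta_{k,t}-y(j)}{\sqrt{j+\kappa}}.
\]
By \eqref{eq:index1} and (T3), a pull of arm $k$ after round $t_1$, made at count $j$, requires
\begin{equation}\label{eq:pull}
y(j)\le\sqrt{2L}+\eta+\sqrt{j+\kappa}/L.
\end{equation}
As $y(j)\ge\frac34\delta\sqrt{j+\kappa}$ for $j\ge\sqrt L$, this gives $D_k\le CL$, for every $k\ne1$.

By the last part of (T3), arm 1 is therefore pulled in some round $t>T/2$ with $\zeta_{k,t}\ge\sqrt{2L}-\eta$. By \eqref{eq:index1}, the count $j^-=D_{k,t-1}\le D_k$ satisfies $y(j^-)\ge\sqrt{2L}-2\eta$. By (T2), $|y(j)-\delta_k\sqrt j|\le L^{1/6}+C$ for $j\le D_k$. Hence $j^->t_0$, so the last pull of arm $k$ comes after round $t_1$. Now \eqref{eq:pull} gives $y(j^+)\le\sqrt{2L}+2\eta$ for $j^+=D_k-1$. Thus
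\[
\delta_k\sqrt{j^-}\ge\sqrt{2L}-2L^{1/6},\qquad\delta_k\sqrt{j^+}\le\sqrt{2L}+2L^{1/6},\qquad j^-\le j^++1.
\]
So $j^-$, $j^+$ and $D_k$ all lie in the window $|j/n_k-1|\le3L^{-1/3}$. In that window,
\[
|y(j)-\delta_k\sqrt j+z_k|\le\omega_k+CL^{-1/3}.
\]
Evaluating this at $j^-$ and $j^+$ proves \eqref{eq:counts}. Since $\omega_k=o_P(1)$, $z_k=O_P(1)$ and $\rho_T\to0$, squaring gives \eqref{eq:linear}.
\end{proof}

\subsection{Upper and lower bounds}

\begin{proposition}\label{prop:bounds}
Let Assumptions~\ref{ass:arms}(a)--(b) and~\ref{ass:scheme} hold. Then the following hold for large $T$.
\begin{itemize}
\item[(a)] $d_T\le C(L^{-1/2}+\rho_T)$.
\item[(b)] Under Assumption~\ref{ass:arms}(c), $d_T\ge cL^{-1/2}$.
\item[(c)] For every fixed $i\ge1$ there is a constant $C_i$ such that
\[
d_T\ge c\,\Pb_0\big(X_{1,1}+\dots+X_{1,i}\le-b\sqrt{i+\kappa}-C_i\big).
\]
\end{itemize}
\end{proposition}

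\begin{proof}
(a) On $\cT\setminus\cS$, \eqref{eq:counts} gives $|D_k/n_k-1|\le CL^{-1/2}(1+|z_k|)$ and $|z_k|\le1+2|W_D|$ for $k\ne1$. Also $|D_1/T-1|\le CL/T$. Take $\eps=C'L^{-1/2}$ with $C'$ large. Since $3L^{-1/3}\le\sqrt\eps$, we get $\cT\setminus\cS\subset\cA_\eps$. The event $\cA_\eps^c\setminus\cS$ thus lies in $\cT^c$, and it belongs to $\cH$. By Proposition~\ref{prop:exp}(b),
\[
\Pb_u(\cA_\eps^c\setminus\cS)\le C\big(\beta+(L^{-2/3}\log L)^{4/5}\big)\le CL^{-1/2}.
\]
The event $\cS$ involves at most $\sqrt L$ outcomes of arm 1. For each of them, the squared Hellinger distance between its laws under $\Pb_u$ and $\Pb_0$ is $O(1/T)$. Hence $\Pb_u(\cS)\le\rho_T+CL^{1/4}T^{-1/2}$. Now apply \eqref{eq:main}.

Both lower bounds use one decision problem. Fix $u\in\cU$ and $M\ge0$, and put $s=u'Ju$. Give equal prior weight to $0,u,-u$. One action has gain zero. For each $|a|\le M$, another has gains $6e^{-s/2}$, $-3e^{-a}$ and $-3e^a$ at these three points. In $\cE_T$ the optimal gain is
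\[
\Gamma_M=\E\sup_{|a|\le M}\big(2e^{-s/2}-e^{-a}\LR_u-e^a\LR_{-u}\big)_+.
\]
In $\cG$ the two likelihood ratios have product $e^{-s}$. By the arithmetic--geometric mean inequality, the optimal gain there is zero. Rescaling the gains and approximating the action set by finite sets, \eqref{eq:lecam} gives
\begin{equation}\label{eq:three}
d_T\ge e^{-M}\Gamma_M/9.
\end{equation}

(b) Take $k$ and $v$ from Assumption~\ref{ass:arms}(c), with $|v|\le R$. Let $u_k=v$ and let the other blocks of $u$ vanish. By Taylor's theorem and the law of large numbers, with probability tending to one,
\[
\Big|\log(\LR_u\LR_{-u})+\frac1{n_k}\sum_{i\le D_k}q(X_{k,i})\Big|\le\frac C{\sqrt{n_k}}.
\]
Comparison with \eqref{eq:lan} shows that $\E q(X_k)=s$. By \eqref{eq:linear} and Kolmogorov's inequality,
\[
\sqrt{n_k}\Big(\frac1{n_k}\sum_{i\le D_k}q(X_{k,i})-s\Big)=\frac1{\sqrt{n_k}}\sum_{i\le n_k}\Big(q(X_{k,i})-s+\frac{2s}{\delta_k}(X_{k,i}-\mu_k)\Big)+o_P(1).
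\]
The right side has a nondegenerate normal limit. So $\log(\LR_u\LR_{-u})\le-s-n_k^{-1/2}$ with probability at least some $2c_0>0$.

By \eqref{eq:lan}, $a^*=\frac12\log(\LR_u/\LR_{-u})$ is bounded in probability. Choose $M$ with $\Pb_0(|a^*|>M)\le c_0$. Taking $a=a^*$ gives
\[
\Gamma_M\ge2\E\Big[\big(e^{-s/2}-\sqrt{\LR_u\LR_{-u}}\big)_+;\,|a^*|\le M\Big]\ge2c_0e^{-s/2}\big(1-e^{-1/(2\sqrt{n_k})}\big).
\]
The claim follows from \eqref{eq:three}.

(c) Choose $u\in\cU$ with $u_1=0$ and $u_k'J_ku_k>0$ for all $k\ne1$. Put $t_2=\lceil L\log L\rceil$ and $j_2=\lceil(t_2-i)/K\rceil$. We define three events, none of which depends on the outcomes of arm 1.

Let $l_k^\pm(j)$ be the likelihood ratio of the first $j$ outcomes of arm $k\neq1$, for $\pm u$ against $0$. It is a martingale with mean one. By Assumption~\ref{ass:arms}(a), its square root is a supermartingale with mean at most $e^{-cj/L}$. The maximal inequality gives $\sup_jl_k^\pm(j)=O_P(1)$ and $\sup_{j\ge j_2}l_k^\pm(j)=o_P(1)$. So the event
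\[
E_1=\Big\{\prod_{k\ne1}l_k^+(m_k)+\prod_{k\ne1}l_k^-(m_k)\le e^{-s/2}\ \text{ for all $m$ with }\max_{k\ne1}m_k\ge j_2\Big\}
\]
has probability tending to one. So does $E_2=\{\max_{t\le t_2}\zeta_{1,t}\le b+1\}$, for both algorithms. Finally, the variable
\[
\Xi=\max_{k\ne1}\Big(\sup_j|\hat\mu_k(j)|+\sqrt{K+i}\,\sup_{t\ge1}|\zeta_{k,t}|/\sqrt t\Big)
\]
is almost surely finite, and its law does not depend on $T$. Choose $B>0$ such that $E_3=\{\Xi\le B\}$ has probability at least $3/4$.

Put $C_i=(i+1)(B+2)$. Suppose that $E_1$, $E_2$, $E_3$ and the event in (c) all occur. Consider a round $t\le t_2$ with $D_{1,t-1}=i$. Then $I_{1,t}\le-B-1$. The most pulled suboptimal arm has a count $j$ with $j+1\ge t/(K+i)$, so its index is at least $-B$. (For UCB1, this holds simply because the bonus is nonnegative.) Arm 1 is therefore not pulled in such a round.

Consequently $D_{1,t_2}\le i$ and $\max_{k\ne1}D_k\ge j_2$. By $E_1$, $\LR_u+\LR_{-u}\le e^{-s/2}$. By independence, $\Gamma_0$ is at least $\frac12e^{-s/2}$ times the probability in (c). Apply \eqref{eq:three} with $M=0$.
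\end{proof}

\subsection{Exact orders and the Logistic model}

We write $\asymp$ for equality up to positive constant factors, and put $x_T=\sqrt{2(1+\kappa)\log\log T}$.

\begin{proposition}\label{prop:rates}
Let Assumptions~\ref{ass:arms} and~\ref{ass:scheme} hold, fix $R>0$, and let $T\to\infty$.
\begin{itemize}
\item[(a)] If $\E e^{-\lambda(X_1-\mu_1)}\le e^{\lambda^2}$ for all $\lambda\ge0$, then $d_T\asymp(\log T)^{-1/2}$.
\item[(b)] If $X_1\sim\cN(\mu_1,\sigma^2)$ with $\sigma^2>2$, then $d_T=(\log T)^{-1/\sigma^2+o(1)}$.
\item[(c)] If $\Pb_0(X_1\le-x)\asymp e^{-\lambda x}$ as $x\to\infty$, with $\lambda>0$, then $d_T\asymp e^{-\lambda x_T}$.
\item[(d)] If $\Pb_0(X_1\le-x)\asymp x^{-\alpha}$ as $x\to\infty$, with $\alpha>4$, then $d_T\asymp(\log\log T)^{-\alpha/2}$.
\item[(e)] Modify either algorithm so that it first pulls every arm $\lceil\sqrt{\log T}\rceil$ times. Then $d_T\asymp(\log T)^{-1/2}$, with no further condition on the tails.
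\end{itemize}
\end{proposition}

\begin{proof}
A union bound gives
\[
\rho_T\le\sum_{j\ge1}\Pb_0\big(-S_1(j)\ge y_j\big),\qquad y_j=b\sqrt{j+\kappa}+j\delta/4-\kappa|\mu_1|.
\]
For large $T$ we have $y_j\ge b\sqrt j+j\delta/8$ for all $j$. This is clear if $\kappa=0$ or $j\ge8|\mu_1|/\delta$, and for the finitely many other $j$ it follows from $b\to\infty$. We combine bounds on the sum with Proposition~\ref{prop:bounds}.

(a), (b) Put $\sigma^2=2$ in case (a). By the Chernoff bound, the $j$-th term is at most $\exp(-y_j^2/(2j\sigma^2))\le L^{-1/\sigma^2}e^{-cj}$. So $\rho_T=O(L^{-1/\sigma^2})$. This proves (a) and the upper bound in (b). In case (b), Proposition~\ref{prop:bounds}(c) gives $d_T\ge L^{-(i+\kappa)/(i\sigma^2)+o(1)}$ for every fixed $i$. Let $i\to\infty$.

(c) The lower bound is Proposition~\ref{prop:bounds}(c) with $i=1$. In the sum, the term $j=1$ is $O(e^{-\lambda x_T})$. The same holds for each fixed $j\ge2$, by the Chernoff bound with exponent $\lambda\sqrt{(1+\kappa)/(2+\kappa)}<\lambda$.

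Next, choose $\lambda_0>0$ so small that $\log\E e^{-\lambda_0(X_1-\mu_1)}\le\lambda_0\delta/16$. The $j$-th term is then at most $\exp(-\lambda_0b\sqrt j-\lambda_0j\delta/16)$. The terms with $j\ge2(\lambda/\lambda_0)^2$ therefore sum to $O(e^{-\lambda x_T})$. Finally, $L^{-1/2}=o(e^{-\lambda x_T})$.

(d) Again $i=1$ gives the lower bound. The Fuk--Nagaev inequality (see Petrov, 1995, Chapter~2) states that, for $y,r>0$,
\[
\Pb_0(-S_1(j)\ge y)\le j\,\Pb_0(\mu_1-X_1\ge y/r)+\big(erj\operatorname{Var}(X_1)/y^2\big)^r.
\]
With $r=\alpha>4$ it gives
\[
\rho_T\le C\sum_{j\ge1}\Big(j(b\sqrt j)^{-\alpha}+(b^2+j)^{-\alpha}\Big)\le Cb^{-\alpha}.
\]

(e) After the forced pulls, all counts are at least $\sqrt L$. By (T1) and (T3), only arm 1 is then pulled up to round $t_1$. This gives $D_{k,t_1}\le t_0$ for $k\ne1$, and \eqref{eq:index1}, without reference to $\cS$ or (T4). The rest of the proof of Lemma~\ref{lem:counts} is unchanged. So that lemma and Proposition~\ref{prop:bounds}(a)--(b) hold with $\cS$ replaced by the empty set.
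\end{proof}

The simulations of AWZ use a location model with Logistic errors of unit variance. By Remarks~\ref{rem:models} and~\ref{rem:awz}, case (c) applies to their localized experiment, with $\lambda=\pi/\sqrt3$. For every fixed positive gap,
\[
d_T\asymp
\begin{cases}
\exp\Big(-\pi\sqrt{\tfrac23\log\log T}\Big)&\text{under UCB1},\\[6pt]
\exp\Big(-\pi\sqrt{\tfrac43\log\log T}\Big)&\text{under Gaussian Thompson sampling}.
\end{cases}
\]
The forced pulls in (e) improve both orders to $(\log T)^{-1/2}$, and leave the expansion \eqref{eq:linear} of the pull counts intact.

\begin{remark}
Other schemes with gap-dependent logarithmic counts cannot beat the order $(\log T)^{-1/2}$ uniformly. In a location model, take two mean vectors that differ only in the mean of arm $k\neq1$, with arm 1 optimal at both. Suppose that at both, each suboptimal count divided by $\log T$ converges in probability to a positive constant, and that the two constants for arm $k$ differ.

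Cut the segment between the two vectors into $N=\lceil\sqrt L\rceil$ equal steps. Let $v_i$ be the total variation distance between the laws of the data at the ends of step $i$. By Proposition~\ref{prop:main}, $v_1$ and $v_N$ have different limits, so $|v_{i+1}-v_i|\ge c/\sqrt L$ for some $i$. In a Gaussian shift, two equal steps give equal distances. By \eqref{eq:lecam}, corresponding total variation distances in two experiments differ by at most twice their Le Cam distance. The three-point experiment formed by steps $i$ and $i+1$ is thus at distance at least $c/(4\sqrt L)$ from every Gaussian shift in this parametrization.
\end{remark}

\begin{remark}
The orders in Proposition~\ref{prop:rates} are for fixed gaps and $T\to\infty$. We have not evaluated the constant factors, so they do not say which term of Proposition~\ref{prop:bounds}(a) dominates at a horizon such as $T=500$. For the unmodified algorithms and tails outside cases (a)--(d), Proposition~\ref{prop:bounds} still gives upper and lower bounds, but we do not claim that they match.
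\end{remark}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Agrawal, S. and Goyal, N. (2012), ``Analysis of Thompson sampling for the multi-armed bandit problem,'' \emph{Proceedings of the 25th Conference on Learning Theory}, 39.1--39.26.

Audibert, J.-Y., Munos, R., and Szepesv\'ari, C. (2009), ``Exploration--exploitation tradeoff using variance estimates in multi-armed bandits,'' \emph{Theoretical Computer Science}, 410, 1876--1902.

Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002), ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, 47, 235--256.

Bonis, T. (2020), ``Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem,'' \emph{Probability Theory and Related Fields}, 178, 827--860.

Chen, Y. and Lu, J. (2025), ``A characterization of sample adaptivity in UCB data,'' arXiv:2503.04855.

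Christensen, D., Stoltenberg, E. A., and Hjort, N. L. (2023), ``Asymptotic properties of adaptive designs through differentiability in quadratic mean,'' arXiv:2312.13387.

Fan, L. and Glynn, P. W. (2021), ``The fragility of optimized bandit algorithms,'' arXiv:2109.13595.

Fan, L. and Glynn, P. W. (2022), ``The typical behavior of bandit algorithms,'' arXiv:2210.05660.

Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S., and Khamaru, K. (2026), ``Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem,'' arXiv:2603.10184.

Han, Q. (2026), ``Thompson sampling: Precise arm-pull dynamics and adaptive inference,'' arXiv:2601.21131.

Han, Q., Khamaru, K., and Zhang, C.-H. (2024), ``UCB algorithms for multi-armed bandits: Precise regret and adaptive inference,'' arXiv:2412.06126.

Le Cam, L. and Yang, G. L. (2000), \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed., Springer.

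Mammen, E. (1986), ``The statistical information contained in additional observations,'' \emph{Annals of Statistics}, 14, 665--678.

Mammen, E. (1987), ``Optimal local Gaussian approximation of an exponential family,'' \emph{Probability Theory and Related Fields}, 76, 103--119.

Petrov, V. V. (1995), \emph{Limit Theorems of Probability Theory}, Oxford University Press.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026), ``Efficient inference after directionally stable adaptive experiments,'' arXiv:2602.21478.

Torgersen, E. (1991), \emph{Comparison of Statistical Experiments}, Cambridge University Press.

Van den Akker, R., Werker, B. J. M., and Zhou, B. (2025a), ``Local asymptotic normality for multi-armed bandits,'' arXiv:2512.12192.

Van den Akker, R., Werker, B. J. M., and Zhou, B. (2025b), ``Valid post-contextual bandit inference,'' arXiv:2505.13897.

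Wang, L., Chen, Y., and Lu, J. (2026), ``Sharp characterization of bias in post-bandit inference,'' arXiv:2608.01069.

\endgroup
\end{document}
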